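# Prophet inequalities with a running fee for bounded rewards of stationary Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A project pays a bounded running reward driven by a Markov process and discounted at a bounded non-negative rate, which may vanish. We compare three valuations: the best net present value obtainable by adding a constant to the discount rate, the value under optimal stopping, and the gain of a prophet who knows the whole trajectory. Suppose that the process starts from an invariant probability measure and that the stopper and the prophet pay a fee $\varepsilon>0$ per unit of time. We prove that their values are then bounded in $L^p$, $1\le p<\infty$, by the net present value, with factors of the optimal orders $1/\varepsilon$ and $p/\varepsilon$. No ergodicity or mixing is assumed. Without discounting we also treat $p<1$ and find the exact $L^1$ constant between prophet and stopper for reversible processes. In the undiscounted stationary setting it follows that polynomial tail bounds for the net present value, for the stopping value and for upper large deviations of time averages are equivalent, up to an arbitrarily small fee.

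## 1 Introduction

The decision when to abandon a project with running profit $f$ and salvage value $g$ leads to the stopping problem

$$
w(x)=\sup_\tau\limsup_{T\to\infty}\mathbb E^x\Big\{\int_0^{\tau\wedge T}e^{-\alpha_s}f(X_s)\,ds+e^{-\alpha_{\tau\wedge T}}g(X_{\tau\wedge T})\Big\},\qquad \alpha_t=\int_0^t r(X_s)\,ds. \tag{1.1}
$$

Palczewski and Stettner [16] studied it for ergodic Feller processes, bounded $f$ and $g$, and rates $r\ge0$ that may vanish; see [17] for unbounded $g$. Their central hypothesis, (B1) in [16], says that the running reward still has a finite stopping value after a small subsidy per unit of time is added. They verify it in two ways, through a lower bound on a potential and through a large deviations estimate.

The general theory of optimal stopping usually starts from another hypothesis: the supremum of the reward process is integrable [4]. This supremum is the gain of a prophet. We ask how far apart the two hypotheses are. *Can knowledge of the whole future be worth much more than a small subsidy?*

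Comparisons with a prophet are classical for independent non-negative rewards [13], including bounded i.i.d. rewards with an observation cost [12]. They are also known for the positive part of a random walk [5, 11]. Under arbitrary dependence the ratio of the two values is unbounded [8]. In (1.1) the increments may be strongly dependent, and the stopper bears all losses.

The closest estimates for dependent increments come from limit theory. The inequalities of Rio [19] and of Peligrad, Utev and Wu [18] bound partial sums by norms of conditional expectations. Melbourne [15] derived polynomial large deviations from decay of correlations; see [1] for maximal versions and recent developments. These results give sufficient conditions, expressed through two-sided bounds on the centred reward. A prophet inequality requires a one-sided quantity that is dominated by the stopping value. We are not aware of such an inequality for general stationary processes.

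Write $P_t$ for the semigroup of $(X_t)$, $R_\beta=\int_0^\infty e^{-\beta t}P_t\,dt$ for its resolvent, and $\|\cdot\|$ for the supremum norm. The following assumptions are in force throughout.

**(A1)** $(X_t)$ is a conservative Borel right process on a Polish space $E$.

**(A2)** $\mu$ is an invariant probability measure.

**(A3)** $f$ and $r$ are bounded Borel functions, and $r\ge0$.

Assumption (A1) covers the weakly Feller processes of [16]. It provides right-continuous trajectories along which $R_\beta\phi$ is almost surely right-continuous for each bounded Borel $\phi$; see [21]. The measure $\mu$ need not be unique or ergodic.

For a fee $d\in\mathbb R$ put $Y^d_t=\int_0^te^{-\alpha_s}(f(X_s)-d)\,ds$ and define

$$
v_d(x)=\sup_{\beta>0}\mathbb E^x\Big\{\int_0^\infty e^{-\beta s}\,dY^d_s\Big\},\qquad
\gamma_d(x)=\sup_{\tau\text{ bounded}}\mathbb E^x\{Y^d_\tau\},\qquad
\Gamma_d=\sup_{t\ge0}Y^d_t .
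$$

The function $v_d$ is the net present value of never stopping, under the most favourable constant increase of the discount rate. The function $\gamma_d$ is the stopping value; for $d<0$ and $r\equiv0$ it is the quantity in [16, (B1)]. Since $|w-\gamma_0|\le\|g\|$, a bounded final reward plays no further role. Discounting at rate $\beta$ amounts to stopping at an independent exponential time, so

$$
0\le v_d(x)\le\gamma_d(x)\le\mathbb E^x\{\Gamma_d\}. \tag{1.2}
$$

Our main result reverses both comparisons in norm, at the price of a fee. Below, $\|\cdot\|_p$ is taken with respect to $\mu$ for functions and with respect to $\mathbb P^\mu$ for random variables.

**THEOREM 1.1.** *Assume (A1)–(A3). Let $\varepsilon>0$ and $\kappa=\|f\|/\varepsilon$. There are an absolute constant $C$ and constants $C_p$, depending only on $p$, such that*

*i) $\ \|\Gamma_\varepsilon\|_p\le C\,p\,\kappa\,\|v_0\|_p$ for $1\le p<\infty$;*

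*ii) $\ \|\gamma_\varepsilon\|_p\le C\,\kappa\,\|v_0\|_p$ for $1\le p\le\infty$;*

*iii) $\ \|\Gamma_\varepsilon\|_p$ and $\|\gamma_\varepsilon\|_p$ are at most $C_p\,\kappa^{1/p}\|v_0\|_p$ for $0<p<1$, provided that $r\equiv0$.*

*For $\kappa\ge4$ all these bounds are optimal up to the values of $C$ and $C_p$, already for undiscounted chains with at most three states. The bounds on $\Gamma_\varepsilon$ remain optimal when $v_0$ is replaced by $\gamma_0$.*

Applying (i) to $f-d$ and using (1.2), we obtain for every $d<0$

$$
\mathbb E^\mu\Big\{\sup_{t\ge0}\int_0^te^{-\alpha_s}f(X_s)\,ds\Big\}\le C\,\frac{\|f-d\|}{|d|}\,\mu(\gamma_d).
$$

This answers the question: if the subsidised value is $\mu$-integrable, then the classical hypothesis holds under $\mathbb P^\mu$. Finiteness of that value at every point is not enough, as Example 4 shows.

For reversible processes without discounting, Theorem 2.7 gives the best constant between prophet and stopper in $L^1$. We do not determine the best constants in general. Theorem 4.1 shows that, in the undiscounted stationary setting and on every polynomial scale, conditions on potentials, on stopping values and on large deviations are equivalent up to an arbitrarily small fee. The corresponding statement for exponential rates is false.

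The main step of the proof is a supermartingale in which $v_0$ plays the part of a variance rate. Its construction follows the perturbed test function method [14], with a resolvent as corrector, as in Kipnis and Varadhan [10]. We combine it with the good-$\lambda$ method of Burkholder and Gundy [3] and a covering argument of Brezis, Van Schaftingen and Yung [2].

Section 2 proves the inequalities for $r\equiv0$, and Section 3 extends (i) and (ii) to general $r$. Section 4 relates them to potentials and large deviations. The optimality claims are proved in Section 5.

## 2 Undiscounted functional

In this section $r\equiv0$. We write

$$
S_t=\int_0^tf(X_s)\,ds,\qquad S^*_t=\max_{s\le t}S_s,\qquad v=v_0=\sup_{\beta>0}R_\beta f .
$$

The function $v$ is Borel because the supremum can be restricted to rational $\beta$. Dividing $f$ and $\varepsilon$ by $\|f\|$ leaves the theorems unchanged, so we assume $\|f\|=1$ in the lemmas and proofs of Subsections 2.1–2.3.

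### 2.1 An exponential supermartingale

Invariance is not used in this subsection, and $\mathbb P$ corresponds to an arbitrary initial law.

**LEMMA 2.1.** *Let $\theta>0$ and $u=R_{2\theta}f$. Then $\frac12\le1+\theta u\le\frac32$, and*

$$
Z_t=\big(1+\theta u(X_t)\big)\exp\Big(\theta S_t-3\theta^2\int_0^tu^+(X_s)\,ds\Big)
$$

*is a right-continuous supermartingale.*

*Proof.* The first claim follows from $\|u\|\le1/(2\theta)$. The process

$$
N_t=u(X_t)+\int_0^t(f-2\theta u)(X_s)\,ds
$$

is a right-continuous martingale. The exponential factor $D_t$ of $Z_t$ is absolutely continuous, so integration by parts gives

$$
dZ_t=\theta D_t\,dN_t+\theta^2D_t\big[(2+f)u-3(1+\theta u)u^+\big](X_t)\,dt .
$$

Both $N$ and $D$ are bounded on bounded time intervals, hence the first term defines a martingale. Where $u\le0$, the bracket equals $(2+f)u\le0$. Where $u>0$, it is at most $3u-3u=0$. ∎

Fix $k\ge7$ and put $\eta=3e^{-k/2}<1$. For $t,\delta>0$ define the event

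$$
B_t(\delta)=\Big\{\int_0^t\big(v(X_s)\wedge\delta t\big)\,ds>\frac{\delta^2t^2}{6k}\Big\}.
$$

**LEMMA 2.2.** *For all $t,\delta>0$,*

$$
\mathbb P\{S^*_t\ge\delta t\}\le\sum_{j=1}^\infty\eta^{j-1}\,\mathbb P\{B_t(2^{-j}\delta)\}. \tag{2.1}
$$

*Proof.* Put $y=\delta t$ and use Lemma 2.1 with $\theta=k/y$. Then $u^+\le v\wedge y$. Let $\sigma$ and $\tau$ be the first times at which $S$ reaches $y$ and $2y$, each truncated at $t$. On $\{S_t^*\ge2y\}\setminus B_t(\delta)$ we have

$$
\frac{Z_\tau}{Z_\sigma}\ge\frac13\exp\Big(\theta y-3\theta^2\frac{y^2}{6k}\Big)=\frac1\eta .
$$

This event is contained in $\{S^*_t\ge y\}\in\mathcal F_\sigma$, and $\mathbb E\{Z_\tau/Z_\sigma\mid\mathcal F_\sigma\}\le1$ by optional sampling. Therefore

$$
\mathbb P\{S^*_t\ge2\delta t\}\le\eta\,\mathbb P\{S^*_t\ge\delta t\}+\mathbb P\{B_t(\delta)\}.
$$

Apply this successively with $\delta/2,\delta/4,\dots$ in place of $\delta$. After $n$ steps the remainder is at most $\eta^n$. ∎

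### 2.2 The gain of the prophet

The next lemma transfers Proposition 2.1 of [2], with its proof, to stationary processes. We include the details because the preprint [7, Lemma 2.5] contains a conflicting assertion in discrete time.

**LEMMA 2.3.** *For $p>0$ and a Borel function $\phi\ge0$,*

$$
\int_0^\infty p\,t^{p-1}\,\mathbb P^\mu\Big\{\int_0^t\phi(X_s)\,ds>t^{p+1}\Big\}\,dt\le2\mu(\phi).
$$

*Proof.* Fix $N,L>0$, $\lambda>1$ and a trajectory. Call a closed interval $I\subset[0,N+L]$ heavy if $\int_I\phi(X_s)\,ds>|I|^{p+1}$. Vitali's selection gives countably many disjoint heavy intervals $J_i$ such that every heavy $I$ meets some $J_i$ with $|I|\le\lambda|J_i|$. If $[s,s+t]$ is heavy, then for some $i$

$$
t\le\lambda|J_i|,\qquad \min J_i-\lambda|J_i|\le s\le\max J_i .
$$

Consequently,

$$
\int_0^N\!\!\int_0^Lp\,t^{p-1}1_{\{[s,s+t]\text{ heavy}\}}\,dt\,ds
\le(1+\lambda)\lambda^p\sum_i|J_i|^{p+1}
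\le(1+\lambda)\lambda^p\int_0^{N+L}\phi(X_s)\,ds .
$$

Take expectations of the outer terms, use stationarity and divide by $N$. Then let $N\to\infty$, $L\to\infty$ and $\lambda\downarrow1$, in this order. ∎

**THEOREM 2.4.** *Let $r\equiv0$, $0<p<\infty$ and $m=\max(p,1)$. Then*

$$
\mathbb E^\mu\{\Gamma_\varepsilon^p\}\le\frac4{1-2^{-p}}\,(336\,m\,\kappa)^m\,\mu(v^p).
$$

*Proof.* Take $k=7m$, so that

$$
4^m\eta=3\,(4e^{-7/2})^m<0.37. \tag{2.2}
$$

On $B_t(\delta)$ we have

$$
\int_0^tv(X_s)^p\,ds>(6k)^{-m}\delta^{p+m}\,t^{p+1}.
$$

For $p\ge1$ this follows from Jensen's inequality. For $p<1$ it follows from $v\wedge\delta t\le v^p(\delta t)^{1-p}$. Lemma 2.3 now yields

$$
\int_0^\infty p\,t^{p-1}\mathbb P^\mu\{B_t(\delta)\}\,dt\le2(6k)^m\delta^{-p-m}\mu(v^p).
$$

Insert this in (2.1) and sum the series, using $2^{p+m}\le4^m$ and (2.2):

$$
\int_0^\infty p\,t^{p-1}\mathbb P^\mu\{S^*_t\ge\delta t\}\,dt\le4(168m)^m\delta^{-p-m}\mu(v^p). \tag{2.3}
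$$

It remains to pass from $S^*$ to $\Gamma_\varepsilon$. If $S_s>z+\varepsilon s$ with $z>0$, then $t_0=S_s/\varepsilon$ exceeds both $s$ and $z/\varepsilon$. Hence

$$
\Gamma_\varepsilon>z\quad\Longrightarrow\quad S^*_t\ge\varepsilon t/2\ \text{ for all }t\in[t_0,2t_0],\text{ for some }t_0>z/\varepsilon. \tag{2.4}
$$

It follows that

$$
(2^p-1)(\Gamma_\varepsilon/\varepsilon)^p\le\int_0^\infty p\,t^{p-1}1_{\{S^*_t\ge\varepsilon t/2\}}\,dt .
$$

Take expectations and apply (2.3) with $\delta=\varepsilon/2$. ∎

### 2.3 The stopping value

For a bounded Borel function $\phi$ let $\gamma[\phi](x)=\sup_\tau\mathbb E^x\{\int_0^\tau\phi(X_s)\,ds\}$, the supremum being over bounded stopping times. Given $h>0$, define

$$
z_0=0,\qquad z_{n+1}=\Big(\int_0^hP_s\phi\,ds+P_hz_n\Big)^+ . \tag{2.5}
$$

By backward induction, $z_n$ is the value over stopping times with values in $\{0,h,\dots,nh\}$. Rounding a stopping time up to the grid changes its reward by at most $h\|\phi\|$. So, with $h=2^{-l}$ and $n=4^l$, the functions $z_n$ increase to $\gamma[\phi]$ as $l\to\infty$. In particular, $\gamma[\phi]$ is Borel.

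We need a version of Hopf's maximal inequality, proved by Garsia's argument [6].

**LEMMA 2.5.** *If $\phi\ge0$ is bounded Borel and $\delta>0$, then $\mu\{\gamma[\phi-\delta]>0\}\le\mu(\phi)/\delta$.*

*Proof.* Use (2.5) for $\phi-\delta$ and put $G=\{z_n>0\}$. Since $0\le z_{n-1}\le z_n$,

$$
\mu(z_n)=\int_G\Big(\int_0^hP_s\phi\,ds-\delta h+P_hz_{n-1}\Big)d\mu\le h\mu(\phi)-\delta h\mu(G)+\mu(z_n).
$$

Thus $\mu(G)\le\mu(\phi)/\delta$. For $h=2^{-l}$ and $n=4^l$ the sets $G$ increase to $\{\gamma[\phi-\delta]>0\}$. ∎

**THEOREM 2.6.** *Let $r\equiv0$. Then*

$$
\mu(\gamma_\varepsilon^p)\le\frac{2^p\kappa}{1-p}\,\mu(v^p)\quad(0<p<1),\qquad
\mu(\gamma_\varepsilon^p)\le\frac{(4\kappa)^p}{p-1}\,\mu(v^p)\quad(1<p<\infty).
$$

*Proof.* Fix $t>0$ and put $u=R_{1/t}f$, so that $|u|\le t$ and $u\le v$. For a bounded stopping time $\tau$, optional sampling gives

$$
\mathbb E^x\{S_\tau-\varepsilon\tau\}=u(x)-\mathbb E^x\{u(X_\tau)\}+\mathbb E^x\Big\{\int_0^\tau\big(u(X_s)/t-\varepsilon\big)\,ds\Big\}.
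$$

Hence $\gamma_\varepsilon\le2t+\gamma[(u/t-a)^+-(\varepsilon-a)]$ for $0\le a<\varepsilon$. By Lemma 2.5,

$$
\mu\{\gamma_\varepsilon>2t\}\le\frac1{\varepsilon-a}\int_E\big(\min(v/t,1)-a\big)^+\,d\mu . \tag{2.6}
$$

Integrate this against $p\,t^{p-1}dt$. For $p<1$ take $a=0$ and use

$$
\int_0^\infty p\,t^{p-1}\min(v/t,1)\,dt=\frac{v^p}{1-p}.
$$

For $p>1$ take $a=\varepsilon/2$ and use, with $b=2v/\varepsilon$,

$$
\int_0^\infty p\,t^{p-1}(b/t-1)^+\,dt=\frac{b^p}{p-1}. \qquad ∎
$$

These results give the inequalities of Theorem 1.1 for $r\equiv0$. Part (iii) is immediate, and Theorem 2.4 gives (i) with the constant $2688$. For $1\le p\le2$, part (ii) follows from (i), (1.2) and Jensen's inequality. For $2\le p<\infty$ it follows from Theorem 2.6 with the constant $4$, and the case $p=\infty$ is obtained as a limit.

### 2.4 Reversible processes

Call $(X_t)$ reversible if $(X_t)_{t\le T}$ and $(X_{T-t})_{t\le T}$ have the same finite-dimensional distributions under $\mathbb P^\mu$ for every $T$. The one-dimensional Ornstein–Uhlenbeck process is an example. In this case $\Gamma_\varepsilon$ is distributed as the limiting content of a fluid queue, and the moment method behind Kingman's bound [9] applies.

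**THEOREM 2.7.** *Let $r\equiv0$, let $(X_t)$ be reversible and let $0<\varepsilon<b:=\sup f$. For $1\le p<\infty$,*

$$
\|\Gamma_\varepsilon\|_p\le p\Big(\frac b\varepsilon-1\Big)\|\gamma_0\|_p .
$$

*For $p=1$ and every value of $b/\varepsilon>1$, equality is attained by a two-state chain.*

*Proof.* We may assume $\gamma_0\in L^p(\mu)$. Put

$$
Q_t=\max_{s\le t}\big(S_t-S_s-\varepsilon(t-s)\big).
$$

By reversibility $Q_t$ has the law of $\max_{s\le t}(S_s-\varepsilon s)$, so $\mathbb E^\mu\{Q_t^p\}$ increases to $\mathbb E^\mu\{\Gamma_\varepsilon^p\}$. The trajectories of $Q$ are Lipschitz, with $Q'_t=(f(X_t)-\varepsilon)1_{\{Q_t>0\}}$ for almost every $t$.

Iterating (2.5) and passing to the limit gives $\gamma_0\ge\int_0^tP_sf\,ds+P_t\gamma_0$ for dyadic $t$. Thus $U_t=S_t+\gamma_0(X_t)$ is a $\mathbb P^\mu$-supermartingale along dyadic times. It is also continuous in $L^1$, by stationarity and approximation of $\gamma_0$ with bounded continuous functions.

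Let $H=Q^p$ and let $T$ be a positive integer. For a dyadic partition of $[0,T]$, the sum $\sum_iH_{t_i}(U_{t_{i+1}}-U_{t_i})$ has non-positive expectation. On $[0,T]$ the process $H$ has a deterministic Lipschitz constant. Summing by parts and refining the partition, we get

$$
\mathbb E^\mu\Big\{\int_0^TH_tf(X_t)\,dt+H_T\gamma_0(X_T)-\int_0^T\gamma_0(X_t)\,dH_t\Big\}\le0 .
$$

Here $\int_0^TH_tf(X_t)\,dt=Q_T^{p+1}/(p+1)+\varepsilon\int_0^TQ_t^p\,dt$ and $H'_t\le p(b-\varepsilon)Q_t^{p-1}$. Put $a_T=T^{-1}\int_0^T\mathbb E^\mu\{Q_t^p\}\,dt<\infty$. Hölder's inequality yields

$$
\varepsilon a_T\le p(b-\varepsilon)\|\gamma_0\|_p\,a_T^{1-1/p}.
$$

Rearrange and let $T\to\infty$. The case of equality is Example 1, after scaling. ∎

## 3 Functional with a general discount rate

We interpret discounting as killing. The killed process is not stationary, but the quantities to which stationarity was applied can only decrease under killing.

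*Proof of Theorem 1.1 (i) and (ii).* Assume $\|f\|=1$. Let $\xi$ be a standard exponential variable independent of $(X_t)$, and let $\zeta=\inf\{t:\alpha_t>\xi\}$. Put $\tilde X_t=X_t$ for $t<\zeta$ and $\tilde X_t=\Delta$ afterwards, where $\Delta$ is an isolated absorbing state. Set $f(\Delta)=0$ and use the filtration generated by $X$ and $\tilde X$. The process $\tilde X$ satisfies (A1); see [21, §61].

Mark the undiscounted quantities associated with $\tilde X$ by a tilde. Then

$$
\tilde S_t=S_{t\wedge\zeta},\qquad \tilde v=v_0\ \text{ on }E,\qquad\tilde v(\Delta)=0,
$$

and

$$
Y^\varepsilon_t=\mathbb E\big\{\tilde S_{t\wedge\zeta}-\varepsilon(t\wedge\zeta)\,\big|\,(X_s)_{s\ge0}\big\}. \tag{3.1}
$$

Apply Lemma 2.2 to $\tilde X$ with initial law $\mu$. Since $\tilde v(\tilde X_s)\le v_0(X_s)$, inequality (2.1) holds for $\tilde S^*$ with the events $B_t$ defined by the stationary process $v_0(X_s)$. The proof of Theorem 2.4 uses stationarity only to estimate these events. It therefore gives

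$$
\|\tilde\Gamma_\varepsilon\|_p\le2688\,p\,\kappa\,\|v_0\|_p,\qquad 1\le p<\infty .
$$

By (3.1), $\Gamma_\varepsilon\le\mathbb E\{\tilde\Gamma_\varepsilon\mid(X_s)_{s\ge0}\}$. Jensen's inequality proves (i), and then (ii) for $p\le2$.

For $p\ge2$, use the stopping times $\tau\wedge\zeta$ and (3.1) to see that $\gamma_\varepsilon\le\tilde\gamma_\varepsilon$ on $E$. Lemma 2.5 remains valid for $\tilde X$ when $\phi(\Delta)=0$. Indeed, all $z_n$ then vanish at $\Delta$, and its proof requires only that $\mu(\tilde P_tz)\le\mu(z)$ for $z\ge0$ vanishing at $\Delta$. The function $(u/t-a)^+$ in the proof of Theorem 2.6 does vanish at $\Delta$. That proof now gives $\|\tilde\gamma_\varepsilon\|_p\le4\kappa\|v_0\|_p$ for $2\le p\le\infty$. ∎

## 4 Potentials and large deviations

We return to $r\equiv0$. For $d\in\mathbb R$ and $t>0$ consider five tail functions:

$$
T^d_1(t)=\mu\{v_d>t\},\qquad T^d_2(t)=\mu\{\gamma_d>t\},\qquad T^d_3(t)=\mathbb P^\mu\{\Gamma_d>t\},
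$$

$$
T^d_4(t)=\mathbb P^\mu\Big\{\frac1t\int_0^tf(X_s)\,ds>d\Big\},\qquad
T^d_5(t)=\mu\Big\{\frac1t\int_0^tP_sf\,ds>d\Big\}.
$$

The first and the last depend only on $\mu$ and the expected rewards $P_tf$.

**THEOREM 4.1.** *Assume (A1)–(A3) with $r\equiv0$, and fix $p>0$ and $d_0\in\mathbb R$. If the condition*

$$
\int_0^\infty t^{p-1}T_i^d(t)\,dt<\infty\quad\text{for every }d>d_0
$$

*holds for one index $i\in\{1,\dots,5\}$, then it holds for all five. The same is true of the condition*

$$
\sup_{t>0}t^pT_i^d(t)<\infty\quad\text{for every }d>d_0 .
$$

*Proof.* In each implication we may increase $d$ by an arbitrarily small $\varepsilon>0$. The implication $2\Rightarrow1$ follows from (1.2).

*$1\Rightarrow2$ and $1\Rightarrow3$.* Subtracting $d$ from $f$ and scaling, we may assume $d=0$ and $\|f\|=1$. The integral versions are Theorem 1.1. Suppose now that $\mu\{v>z\}\le Az^{-p}$ for all $z>0$. By (2.6) with $a=\varepsilon/2$,

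$$
\mu\{\gamma_\varepsilon>2t\}\le\frac2\varepsilon\,\mu\{v>\varepsilon t/2\}=O(t^{-p}).
$$

Next put $z=\delta^2t/(12k)$, where $k=7\max(p,1)$. Since $v\wedge\delta t\le z+\delta t\,1_{\{v>z\}}$, the event $B_t(\delta)$ implies $\delta\int_0^t1_{\{v(X_s)>z\}}\,ds>z$. By Markov's inequality,

$$
\mathbb P^\mu\{B_t(\delta)\}\le\frac{12k}\delta\,\mu\{v>z\}\le A(12k)^{p+1}\delta^{-2p-1}t^{-p}.
$$

We have $2^{2p+1}\eta<1$ by (2.2), so (2.1) gives $\mathbb P^\mu\{S^*_t\ge\varepsilon t/2\}=O(t^{-p})$. By (2.4),

$$
\mathbb P^\mu\{\Gamma_\varepsilon>y\}\le\frac1{\log2}\int_{y/\varepsilon}^\infty\mathbb P^\mu\{S^*_t\ge\varepsilon t/2\}\,\frac{dt}t=O(y^{-p}).
$$

*$3\Rightarrow4$.* This follows from $T_4^{d+\varepsilon}(t)\le T_3^d(\varepsilon t)$.

*$4\Rightarrow5$.* Put $L=\|f-d\|+1$ and $F_x(t)=\int_0^t(P_sf(x)-d)\,ds$. Then $F_x(t)\le Lt\,\mathbb P^x\{S_t/t>d\}$. Markov's inequality gives $T_5^{d+\varepsilon}\le(L/\varepsilon)T_4^d$.

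*$5\Rightarrow1$.* We have

$$
v_{d+\varepsilon}(x)=\sup_{\beta>0}\int_0^\infty\beta e^{-\beta s}\big(F_x(s)-\varepsilon s\big)\,ds .
$$

If this exceeds $y>0$, then $F_x(s)>y+\varepsilon s$ for some $s$. The function $F_x$ is $L$-Lipschitz, so $s>y/L$ and $F_x>0$ on $[s,(1+\varepsilon/L)s]$. Hence

$$
\log(1+\varepsilon/L)\,T_1^{d+\varepsilon}(y)\le\int_{y/L}^\infty T_5^d(t)\,\frac{dt}t ,
$$

which transfers both conditions. ∎

*REMARK 4.2.* In Markov notation, the hypothesis of [15] reads $\|P_tf-\mu(f)\|_1=O(t^{-p})$. It implies $T_5^d(t)=O(t^{-p})$ for $d>\mu(f)$: discard a small initial fraction of $[0,t]$ and apply Markov's inequality. Theorem 4.1 shows that this one-sided consequence is necessary and sufficient for the upper large deviations bound of order $t^{-p}$ at all levels $d>\mu(f)$.

We finish with the zero-potential of [16],

$$
q(x)=\limsup_{T\to\infty}\mathbb E^x\{S_T-\mu(f)T\}.
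$$

Under the ergodicity assumption of that paper, its conditions (C1)–(C3) already make the gain of the prophet $\mathbb P^\mu$-integrable. No rate of convergence is required.

**COROLLARY 4.3.** *Let $r\equiv0$, $\mu(f)<0$ and $\|P_t(x,\cdot)-\mu\|_{TV}\to0$ for every $x$. Suppose that $q$ is finite and bounded from below, and that $q(x)=\mathbb E^x\{S_\sigma-\mu(f)\sigma+q(X_\sigma)\}$ for all $x$ and all bounded stopping times $\sigma$. Then*

$$
\mathbb E^\mu\{\Gamma_0\}\le C\,\frac{\|f-\mu(f)\|}{|\mu(f)|}\,\big|\inf q\big| .
$$

*Moreover, for every $x\in E$,*

$$
\mathbb E^x\{\Gamma_0\}\le2\,\mathbb E^\mu\{\Gamma_0\}+2\|f\|\int_0^\infty\|P_t(x,\cdot)-\mu\|_{TV}\,dt .
$$

*Proof.* The identity for $\sigma=T$ and the definition of $q$ give $\liminf_{T\to\infty}P_Tq(x)=0$. Thus $\mu(q\wedge n)=\lim_TP_T(q\wedge n)(x)\le0$ for all $n$, and so $\mu(q)\le0$. The identity for general $\sigma$ gives $\gamma_{\mu(f)}\le q-\inf q$. Consequently $\mu(v_{\mu(f)})\le|\inf q|$. Apply Theorem 1.1 (i) to $f-\mu(f)$ with $\varepsilon=|\mu(f)|$.

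For the second bound, note that $\Gamma_0\le\|f\|t+\sup_{s\ge t}(S_s-S_t)$. By the Markov property,

$$
\mathbb P^x\{\Gamma_0>2\|f\|t\}\le\mathbb P^\mu\{\Gamma_0>\|f\|t\}+\|P_t(x,\cdot)-\mu\|_{TV}.
$$

Integrate over $t$. ∎

## 5 Examples

All examples are continuous-time Markov chains with generator $\mathcal A$, $r\equiv0$ and $\|f\|=1$, so that $\kappa=1/\varepsilon$. If $\varphi\ge0$ and $\mathcal A\varphi+f=0$, then $S_t+\varphi(X_t)$ is a local martingale bounded from below on bounded time intervals. Hence $\gamma_0\le\varphi$. Examples 1–3 complete the proofs of Theorems 1.1 and 2.7.

**Example 1** (the prophet, $p\ge1$). Let the chain switch between $0$ and $1$ at rate $1$, with $f(0)=-1$ and $f(1)=1$. Taking $\varphi=1_{\{1\}}$, and stopping at the first visit to $0$ for the lower bound, we find $\gamma_0=1_{\{1\}}$. For $0<\varepsilon<1$ put

$$
\theta=\frac{2\varepsilon}{1-\varepsilon^2},\qquad\psi(1)=1,\qquad\psi(0)=\frac{1-\varepsilon}{1+\varepsilon}.
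$$

Then $\mathcal A\psi+\theta(f-\varepsilon)\psi=0$, so $\psi(X_t)e^{\theta(S_t-\varepsilon t)}$ is a martingale. It tends to $0$, and $S_t-\varepsilon t$ can reach a new maximum only in state $1$. Optional stopping gives

$$
\mathbb P^x\{\Gamma_\varepsilon\ge y\}=\psi(x)e^{-\theta y},\qquad y>0 .
$$

In particular $\mathbb E^\mu\{\Gamma_\varepsilon\}=(1/\varepsilon-1)\mu(\gamma_0)$, which is equality in Theorem 2.7. Since $\int_0^\infty y^pe^{-y}dy\ge(p/e)^p$, we also have, for $\varepsilon\le1/4$,

$$
\|\Gamma_\varepsilon\|_p\ge\frac p{e\theta}\|\gamma_0\|_p\ge\frac{p\kappa}6\|\gamma_0\|_p .
$$

**Example 2** (the stopper, $p\ge1$). Take the same chain with $f(0)=-1$, $f(1)=2\varepsilon$ and $\varepsilon\le1/4$. Then

$$
R_\beta f(0)=\frac{2\varepsilon-\beta-1}{\beta(\beta+2)}<0,\qquad
R_\beta f(1)=\frac{2\varepsilon(\beta+1)-1}{\beta(\beta+2)}\le\frac{(2\varepsilon\beta-\frac12)^+}{\beta^2}\le2\varepsilon^2 .
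$$

So $v_0(0)=0$ and $0<v_0(1)\le2\varepsilon^2$. Stopping at the first jump gives $\gamma_\varepsilon(1)\ge\varepsilon$. Hence $\gamma_\varepsilon\ge\frac\kappa2v_0$ in both states.

**Example 3** ($p<1$). Let $\varepsilon\le1/4$. First let the chain jump from $0$ to $1$ at rate $\varepsilon$ and back at rate $1$, with $f(0)=-\varepsilon$ and $f(1)=1$. Again $\gamma_0=1_{\{1\}}$, so $\mu(\gamma_0^p)\le\varepsilon$. From state $0$, which has mass at least $1/2$, the first two sojourns give $\Gamma_\varepsilon\ge\frac34\xi_2-2\xi_1$ with independent standard exponential variables $\xi_1,\xi_2$. Thus, for an absolute constant $c>0$,

$$
\mathbb E^\mu\{\Gamma_\varepsilon^p\}\ge\mathbb P^\mu\{\Gamma_\varepsilon\ge1\}\ge c\ge c\,\kappa\,\mu(\gamma_0^p).
$$

For the stopper take the cycle $0\to1\to2\to0$ with rates $4\varepsilon,1,1$ and rewards $-\varepsilon,1,-1$. The function

$$
\bar u=\Big(0,\ \frac\beta{(\beta+1)^2},\ -\frac1{\beta+1}\Big)
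$$

satisfies $(\beta-\mathcal A)\bar u\ge f$. Therefore $R_\beta f\le\bar u$ and $v_0\le\frac141_{\{1\}}$. Stopping on arrival at $2$ gives $\gamma_\varepsilon(0)\ge\frac12-\varepsilon\ge\frac14$. Since $\mu\{0\}=\mu\{1\}/(4\varepsilon)$, we obtain $\mu(\gamma_\varepsilon^p)\ge\frac\kappa4\mu(v_0^p)$.

**Example 4** (fixed initial states and exponential rates). Let $E=\{0,1,2,\dots\}$. In state $n\ge1$ the chain waits for an exponential time with mean $a_n$ and then moves to $n+1$ or to $0$ with equal probabilities. Put

$$
\varphi(0)=0,\qquad\varphi(n)=\sum_{j\ge0}2^{-j}a_{n+j}\quad(n\ge1),
$$

and let the chain jump from $0$ to $1$ at rate $1/\varphi(1)$. Take $f(0)=-1$ and $f=1$ elsewhere.

For both choices of $a_n$ below, $\varphi$ is finite and the chain is weakly Feller and ergodic, with $\mu\{n\}$ proportional to $2^{-n}a_n$ for $n\ge1$. We have $\mu(f)=0$ and $\mathcal A\varphi+f=0$, so $\gamma_0\le\varphi$. Thus, for $0<\varepsilon<1$, the reward $f-\varepsilon$ satisfies the standing assumptions and hypothesis (B1) of [16].

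(a) Let $a_n=(3/2)^n$. The lengths $L_i$ of the excursions from $0$ are i.i.d., with $\mathbb E\{L_1^2\}\ge\sum_n2^{-n}a_n^2=\infty$. They are independent of the sojourns at $0$, which have mean $\varphi(1)$. Conditioning on $(L_i)$ gives, for every $x$,

$$
\mathbb E^x\{\Gamma_\varepsilon\}\ge\mathbb E\Big\{\sup_{i\ge1}\big((1-\varepsilon)L_i-2i\varphi(1)\big)\Big\}.
$$

The supremum exceeds $y$ with probability at least $1-e^{-G(y)}$, where

$$
G(y)=\sum_{i\ge1}\mathbb P\{(1-\varepsilon)L_1>y+2i\varphi(1)\}.
$$

The function $G$ is bounded on $[0,\infty)$ but not integrable, so the expectation is infinite. This is the phenomenon known from the house-selling problem with infinite variance [20]. Here $\gamma_0(x)<\infty=\mathbb E^x\{\Gamma_\varepsilon\}$ at every state, so Theorem 1.1 (i) has no pointwise version.

(b) Let $a_n=n$. Then $\varphi(n)=2n+2$ for $n\ge1$, and $\mu(e^{\gamma_0/4})<\infty$. Put $n=\lceil2\sqrt t\rceil$. With probability at least $\mu\{1\}2^{-n}$, the stationary chain starts at $1$ and visits $1,\dots,n$ consecutively. The total length of these sojourns has mean at least $2t$ and variance at most $n^3$. By Chebyshev's inequality there is $c>0$ such that

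$$
\mathbb P^\mu\{S_t=t\}\ge e^{-c\sqrt t}\qquad\text{for large }t .
$$

So $T_2^d$ decays exponentially for every $d\ge0$, whereas $T_4^d$ does not for any $d<1$. Theorem 4.1 therefore does not extend to exponential rates.
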